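# MEASURE VALUED CONTROL OF THE STATIONARY NAVIER–STOKES EQUATIONS IN TWO AND THREE DIMENSIONS: CRITERIA FOR EXISTENCE AND GLOBAL QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking problem for the stationary Navier–Stokes system with Borel measures as controls, which Casas and Kunisch analyzed in the plane. In a smooth three-dimensional domain, with all square integrable very weak solutions admitted as states, we characterize optimality and quadratic growth by the first order conditions and a pointwise inequality for the adjoint state. We then give a condition on the data under which, in dimension $n=2$ or $3$, a solution exists, the optimal state is unique, and the growth is global. The condition requires a target in $H^s$ with $s>n/2-1$, a force in $W^{-1,p}$ with $p>n/2$, and a smooth control region if $n=3$. It holds for large viscosity. It also holds for arbitrary viscosity and data of any size when the control acts on the whole domain and its cost parameter is small. Under this condition the optimal state depends Lipschitz continuously on the target.

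**Key words.** Navier–Stokes equations, Borel measures, dimension three, global optimality, quadratic growth, stability

**AMS subject classifications.** 35Q30, 49J20, 49K20, 49K40

## 1. Introduction

This paper is concerned with the problem

$$(\mathrm P)\qquad \min_{(y,u)\in L^2(\Omega)\times M(\omega)} J(y,u)=\frac12\int_\Omega|y-y_d|^2\,dx+\alpha\|u\|_{M(\omega)}$$

subject to

$$(1.1)\qquad \begin{cases}-\nu\Delta y+\operatorname{div}(y\otimes y)+\nabla\mathfrak p=f_0+\chi_\omega u&\text{in }\Omega,\\ \operatorname{div}y=0\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma.\end{cases}$$

The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and has a $C^\infty$ boundary $\Gamma$. The set $\omega\subset\Omega$ is nonempty and relatively closed. The data are $\nu,\alpha>0$, $y_d\in L^2(\Omega)$, and $f_0\in W^{-1,p}(\Omega)$ with $n/2<p<2$. The space $M(\omega)$ consists of the finite $\mathbb R^n$-valued Borel measures on $\omega$. Its norm and the predual norm are

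$$\|u\|_{M(\omega)}=\sum_{i=1}^n|u_i|(\omega),\qquad \|\psi\|_\omega=\max_i\,\sup_\omega|\psi_i|.$$

For $n=2$ and $p>4/3$, Casas and Kunisch [4] proved that (P) has a solution. They also proved that $J$ grows like $\|y-\bar y\|_{L^2}^2$ near a stationary pair $(\bar y,\bar u)$, provided the linearized equation at $\bar y$ is invertible and the second derivative is coercive on an extended critical cone [4, Theorem 4.3]. Both hypotheses concern the unknown solution, and the conclusion is local. Dimension three was left open [4, Remark 2.6].

The later works on the evolution equation [5] and on point sources [8] are also planar. The no-gap conditions of Wachsmuth and Walter [12] need an observation that is continuously differentiable in the position of a point source, which fails for (P). In dimension three the measure norm is invariant under the scaling of (1.1), and the existence results in [2, 10] for forces with this scaling assume smallness. Moreover, Zhao [13] has constructed nonzero compactly supported $L^2$ solutions of the unforced system.

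We work without a control-to-state map and prove two main results. Theorem 3.1 concerns $n=3$ and arbitrary $\nu,\alpha,\omega$, and data. When all $L^2$ solutions of (1.1) are admitted, it gives a necessary and sufficient condition for optimality and for quadratic growth, and it shows that local solutions are global.

Theorem 4.1 concerns $n=2,3$. It assumes that $y_d\in H^s(\Omega)$ with $s>n/2-1$, that $\omega$ is smooth if $n=3$, and that two inequalities involving only the data hold. It yields a solution with a unique state $\bar y$, belonging to a space $W_0^{1,r}(\Omega)$, such that

$$J(y,u)\ge J(\bar y,\bar u)+\tfrac14\|y-\bar y\|_{L^2(\Omega)}^2\quad\text{for every admissible }(y,u).$$

No invertibility or second order condition at $\bar y$ is assumed, and the mass of the controls is not restricted. The inequalities hold, for example, if $\nu$ is large, or if $\omega=\Omega$ and $\alpha$ is small, whatever the Reynolds number (Corollary 4.2). Section 5 derives stability estimates.

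We do not prove existence for all data in dimension three. In dimension two, Theorem 4.1 does not contain the local theorem of [4], which allows all $\nu$ and $\alpha$ and less regular data.

Several ideas come from earlier work. Ahmad Ali, Deckelnick, and Hinze [1] certified global optimality for semilinear equations by a bound on the adjoint state. The convexification in section 3 follows Brenier's treatment of the Euler equations [3]. Section 2 uses convex integration [6] with the logarithmic profile of [13]. Difference quotients for fourth order obstacle problems go back to Frehse [7], and Pieper and Vexler [11] found that optimality improves the regularity of measure controls for the Poisson equation. The main new step is Lemma 4.5, which derives subcritical tangential regularity from the optimality system, uniformly in $\alpha$.

Scalar and vector valued spaces are denoted alike. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, and $E\psi=\frac12(\nabla\psi+\nabla\psi^T)$. We use the following spaces.

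- $H$ is the $L^2$ closure of the space $C^\infty_{c,\sigma}(\Omega)$ of solenoidal test fields, and $\mathbb P$ is the orthogonal projection onto $H$.
- $W_r=\{y\in W_0^{1,r}(\Omega):\operatorname{div}y=0\}$.
- $D_r=W_r\cap W^{2,r}(\Omega)$ and $D=D_2$.
- $D_b=\{\psi\in D:E\psi\in L^\infty(\Omega)\}$.
- $L^r_{\rm sym}$ is the space of symmetric matrix fields with entries in $L^r(\Omega)$.

Replacing $y_d$ by $\mathbb Py_d$ changes $J$ by a constant, and $\mathbb P$ is bounded in $H^s(\Omega)$. We therefore assume throughout that $y_d\in H$.

## 2. The state equation

Let $A=-\mathbb P\Delta$, an isomorphism from $D$ onto $H$. For $1<r<\infty$ and $g\in W^{-1,r}(\Omega)$, the Stokes problem with force $g$ has a unique velocity $v\in W_r$, and

$$(2.1)\qquad \|v\|_{W^{1,r}}\le C\|g\|_{W^{-1,r}},\qquad \|v\|_{W^{2,r}}\le C\|g\|_{L^r}\ \text{ if }g\in L^r(\Omega);$$

see [9, Theorem IV.6.1]. For $y\in H$ and $\psi\in D_b$ put

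$$\langle N(y),\psi\rangle=\nu(y,A\psi)-\int_\Omega E\psi\,y\cdot y\,dx,\qquad S_y\psi=\nu A\psi-2\mathbb P(E\psi\,y).$$

For $e\in H$ we have

$$(2.2)\qquad \langle N(y+e)-N(y),\psi\rangle=(e,S_y\psi)-\int_\Omega E\psi\,e\cdot e\,dx.$$

If $y$ and $e$ also belong to $L^r(\Omega)$ with $r>n$, these formulas extend by continuity to all $\psi\in D$.

**Definition 2.1.** *A field $y\in H$ is a state for $u\in M(\omega)$, and the pair $(y,u)$ is admissible, if $\langle N(y),\psi\rangle=\langle f_0+u,\psi\rangle$ for all $\psi\in D_b$.*

*Remark 2.2.* By Korn's inequality, $D_b\subset W_r$ for every finite $r$. Hence a field $y\in W_r$ with $r>2n/(n+2)$ is a state exactly when it solves (1.1) in distributions. In particular, all pairs considered in [4] are admissible.

We call $(y,u,R)\in H\times M(\omega)\times L^1_{\rm sym}$ a *subsolution* if $R\ge0$ almost everywhere and

$$(2.3)\qquad \langle N(y),\psi\rangle-\int_\Omega R:E\psi\,dx=\langle f_0+u,\psi\rangle\quad\forall\psi\in D_b.$$

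**Proposition 2.3.** *Let $n=3$, let $(y,u,R)$ be a subsolution, and let $g\in H$ and $\varepsilon>0$. There is a state $\tilde y$ for $u$ such that*

$$\|\tilde y-y\|^2\le\int_\Omega\operatorname{tr}R\,dx+\varepsilon,\qquad|(\tilde y-y,g)|\le\varepsilon.$$

The proof iterates the following lemma, which adapts the construction of [13].

**Lemma 2.4.** *Let $n=3$, $y\in H$, $a\in C_c^\infty(\Omega)$, and $k\in\mathbb R^3$ with $|k|=1$. There are $w_m\in C^\infty_{c,\sigma}(\Omega)$ and $P_m\in L^1_{\rm sym}$ with $w_m\rightharpoonup0$ in $L^2$, $\|w_m\|\to\|a\|$, $P_m\to0$ in $L^1$, and*

$$\langle N(y+w_m)-N(y),\psi\rangle=-\int_\Omega(a^2k\otimes k+P_m):E\psi\,dx\quad\forall\psi\in D_b.$$

*Proof.* Choose coordinates with $k=e_3$ and write $x'=(x_1,x_2)$. Let $\chi\in C_c^\infty((-\frac12,\frac12)^2)$ equal one near the origin, and set $\ell_\delta=\chi\log(|x'|^2+\delta^2)$. As $\delta\to0$, the norms $\|\ell_\delta\|_{L^2}$, $\|\nabla\ell_\delta\|_{L^1}$, and $\|\Delta\ell_\delta\|_{L^1}$ stay bounded, while $c_\delta=\|\partial_1\ell_\delta\|_{L^2}\to\infty$.

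Extend $\ell_\delta$ periodically and put $\phi_m(x)=\ell_{\delta_m}(mx')/(mc_{\delta_m})$. If $\delta_m\to0$ fast enough, then

$$\|\phi_m\|+\|\nabla\phi_m\|_{L^1(\Omega)}+\|\Delta\phi_m\|_{L^1(\Omega)}\to0.$$

The function $(\partial_1\phi_m)^2$ has mean one on each period cell, so it converges weakly* to $1$ as a measure. Define the solenoidal field

$$w_m=\partial_1(a\phi_m)e_3-\partial_3(a\phi_m)e_1.$$

Then $w_m-a\,\partial_1\phi_m\,e_3\to0$ in $L^2$, whence $\|w_m\|\to\|a\|$. Since $w_m\to0$ in $L^1$, we have $|w_m|\rightharpoonup0$ in $L^2$, and therefore $y\otimes w_m\to0$ in $L^1$. Integration by parts and $\partial_3\phi_m=0$ give

$$(w_m,A\psi)=2\int_\Omega\Delta(a\phi_m)(E\psi)_{13}\,dx+2\int_\Omega\Delta(\phi_m\partial_3a)\,\psi_1\,dx,$$

$$\int_\Omega a^2\big((\partial_1\phi_m)^2-1\big)\partial_3\psi_3\,dx=-\int_\Omega\partial_3(a^2)\big((\partial_1\phi_m)^2-1\big)\psi_3\,dx.$$

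Thus the asserted identity holds up to a term $(h_m,\psi)$, where $h_m$ is smooth and tends weakly* to zero in $M(\Omega)$. By compactness, $h_m\to0$ in $W^{-1,5/4}(\Omega)$. The Stokes velocity $v_m$ with force $h_m$ satisfies $(h_m,\psi)=2\int_\Omega Ev_m:E\psi\,dx$, and $Ev_m\to0$ in $L^1$ by (2.1). So this term can be included in $P_m$. ∎

*Proof of Proposition 2.3.* Let $\eta>0$. Using simple functions and the spectral theorem, approximate $R$ in $L^1$ by a finite sum $\sum_ja_j^2k_j\otimes k_j$ with $a_j\in C_c^\infty(\Omega)$ and $|k_j|=1$. Apply Lemma 2.4 to its terms in turn. Each time, take $m$ so large that $P_m$ is small and $w_m$ is almost orthogonal to $g$ and to the previous increments.

Let $w$ be the sum of the increments. Then $y+w$ satisfies (2.3) with a symmetric stress $\tilde R$ that is arbitrarily small in $L^1$. Since $\operatorname{tr}E\psi=0$, we may replace $\tilde R$ by $R'=\tilde R+|\tilde R|I\ge0$. We obtain a subsolution $(y+w,u,R')$ with

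$$\|w\|^2\le\int_\Omega\operatorname{tr}R\,dx+\eta,\qquad|(w,g)|\le\eta,\qquad\int_\Omega\operatorname{tr}R'\,dx\le\eta.$$

Repeat this with $\eta/4,\eta/16,\dots$ in place of $\eta$. The norms of the subsequent increments sum to at most $C\sqrt\eta$, and the stresses tend to zero in $L^1$. The $L^2$ limit is a state for $u$, and it has the required properties if $\eta$ is small. ∎

## 3. Necessary and sufficient optimality conditions

The first order conditions at an admissible pair $(\bar y,\bar u)$ ask for $\bar\varphi\in D_b$ such that

$$(3.1)\qquad S_{\bar y}\bar\varphi=\bar y-y_d,$$

$$(3.2)\qquad \|\bar\varphi\|_\omega\le\alpha,\qquad\langle\bar u,\bar\varphi\rangle=-\alpha\|\bar u\|_{M(\omega)}.$$

Up to a change of the pressure, these are the conditions of [4, Theorem 3.7]. They imply the sparsity property $\operatorname{supp}\bar u_i^\pm\subset\{\bar\varphi_i=\mp\alpha\}$.

**Theorem 3.1.** *Let $(\bar y,\bar u)$ be admissible and let $0\le\kappa<1$. Consider the following statements.*

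(a) *Some $\bar\varphi\in D_b$ satisfies (3.1), (3.2), and $I+2E\bar\varphi\ge\kappa I$ almost everywhere.*

(b) *Every admissible pair satisfies*

$$(3.3)\qquad J(y,u)\ge J(\bar y,\bar u)+\frac\kappa2\|y-\bar y\|^2.$$

(c) *Inequality (3.3) holds for the admissible pairs in a neighborhood of $(\bar y,\bar u)$ in $L^2(\Omega)\times M(\omega)$.*

*Then* (a) *implies* (b), *and* (b) *implies* (c). *If $n=3$, the three statements are equivalent.*

*Proof.* Assume (a), let $(y,u)$ be admissible, and put $e=y-\bar y$. By (2.2) and (3.1),

$$(3.4)\qquad (e,\bar y-y_d)=\int_\Omega E\bar\varphi\,e\cdot e\,dx+\langle N(y)-N(\bar y),\bar\varphi\rangle.$$

The last term equals $\langle u-\bar u,\bar\varphi\rangle$. With (3.2) we get

$$J(y,u)-J(\bar y,\bar u)=\frac12\int_\Omega(I+2E\bar\varphi)e\cdot e\,dx+\big[\alpha\|u\|_{M(\omega)}+\langle u,\bar\varphi\rangle\big].$$

The bracket is nonnegative, so (b) holds. Clearly (b) implies (c).

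Now let $n=3$ and assume (c).

*Step 1. Reduction to $\kappa=0$.* Up to a constant, $(1-\kappa)^{-1}(J-\frac\kappa2\|y-\bar y\|^2)$ is the functional of (P) with target $(y_d-\kappa\bar y)/(1-\kappa)$ and parameter $\alpha/(1-\kappa)$. If $\tilde\varphi$ satisfies (a) with constant zero for that problem, then $\bar\varphi=(1-\kappa)\tilde\varphi$ satisfies (a) for (P). We may therefore take $\kappa=0$.

*Step 2. A convex problem.* On the convex set

$$\mathcal C=\{(y,\Sigma,u)\in H\times L^1_{\rm sym}\times M(\omega):\Sigma\ge y\otimes y\}$$

consider the convex nonnegative functional

$$\mathcal I(y,\Sigma,u)=\frac12\int_\Omega\operatorname{tr}\Sigma\,dx-(y,y_d)+\frac12\|y_d\|^2+\alpha\|u\|_{M(\omega)}.$$

For $(h,P)\in H\times L^1_{\rm sym}$, let $V(h,P)$ be its infimum subject to

$$(3.5)\qquad \nu(y+h,A\psi)-\int_\Omega(\Sigma+P):E\psi\,dx=\langle f_0+u,\psi\rangle\quad\forall\psi\in D_b.$$

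The point $\bar X=(\bar y,\bar y\otimes\bar y,\bar u)$ is feasible for $(h,P)=(0,0)$ and has value $J(\bar y,\bar u)$. Suppose that some feasible point had a smaller value. By convexity there would be such points arbitrarily close to $\bar X$. They are subsolutions with $R=\Sigma-y\otimes y$ small in $L^1$, and their value is $J(y,u)+\frac12\int_\Omega\operatorname{tr}R\,dx$. Proposition 2.3 with $g=y-y_d$ would then contradict (c). Hence $V(0,0)=\mathcal I(\bar X)$.

*Step 3. The multiplier.* The function $V$ is convex and nonnegative. It is bounded on bounded sets, as the choice

$$y=\bar y-h,\qquad u=\bar u,\qquad\Sigma=\bar y\otimes\bar y-P+(|P|+|y|^2)I$$

shows. So it has a subgradient at the origin, which we write as $(-\nu A\bar\varphi,\Xi)$ with $\bar\varphi\in D$ and $\Xi\in L^\infty_{\rm sym}$.

Given $P\in L^2_{\rm sym}$, define $h\in H$ by $\nu(h,A\psi)=\int_\Omega P:E\psi\,dx$ for all $\psi\in D$. Then $V(th,tP)$ does not depend on $t\in\mathbb R$. Consequently,

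$$\int_\Omega\Xi:P\,dx=\nu(h,A\bar\varphi)=\int_\Omega E\bar\varphi:P\,dx.$$

Thus $E\bar\varphi=\Xi$ and $\bar\varphi\in D_b$.

Any $(y,\Sigma,u)\in\mathcal C$ satisfies (3.5) with $P=\bar y\otimes\bar y-\Sigma$ and with $h$ defined by $\nu(h,A\psi)=\nu(\bar y-y,A\psi)+\langle u-\bar u,\psi\rangle$. The subgradient inequality therefore shows that $\bar X$ minimizes

$$\frac12\int_\Omega(I+2E\bar\varphi):\Sigma\,dx-(y,y_d+\nu A\bar\varphi)+\alpha\|u\|_{M(\omega)}+\langle u,\bar\varphi\rangle$$

over all of $\mathcal C$. Adding nonnegative matrix fields to $\Sigma$ gives $I+2E\bar\varphi\ge0$. Varying $u$ gives (3.2). Varying $y$ with $\Sigma=y\otimes y$ gives (3.1). ∎

*Remark 3.2.* The second derivative in [4, (3.3)] equals $\int_\Omega(I+2E\bar\varphi)z\cdot z\,dx$, where $z$ is the linearized state. So (a) is a pointwise second order condition. Its necessity uses the $L^2$ states of Proposition 2.3, and we do not claim it for the problem restricted to $W_r$. Its sufficiency holds in every subclass of states containing $\bar y$.

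## 4. Existence of solutions of (P) and global quadratic growth

*Assumption.* From now on, $y_d\in H\cap H^s(\Omega)$ with $s>n/2-1$. If $n=3$, the set $\Gamma_\omega=\partial\omega\cap\Omega$ is empty or a compact $C^\infty$ surface without boundary. If $n=2$, nothing more is required of $\omega$, and we put $\Gamma_\omega=\emptyset$.

For $n=3$ this allows $\omega=\Omega$, the closure of a smooth interior subdomain, and a smooth closed surface. Let $\mathcal R=f_0-N(y_d)$ be the residual of the target. Our condition on the data is that, for some $K,\mu>0$ and all $\psi\in D$ with $\|\psi\|_\omega\le\alpha$,

$$(4.1)\qquad \|\psi\|_{H^2}\le K\|S_{y_d}\psi\|+\mu,\qquad|\langle\mathcal R,\psi\rangle|\le\mu\|\psi\|_{H^2}+\mu^2.$$

**Theorem 4.1.** *Let $K,\gamma>0$. There are $\mu_0,C>0$, depending only on $\Omega,\Gamma_\omega,\nu,s,p,K,\gamma$, with the following property. Suppose that $\|y_d\|_{H^s}+\|f_0\|_{W^{-1,p}}\le K$ and that (4.1) holds with*

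$$\mu\le\mu_0\min\{1,\alpha\}^\gamma.$$

*Then* (P) *has a solution $(\bar y,\bar u)$ with an adjoint state $\bar\varphi$ satisfying (3.1), (3.2), and*

$$(4.2)\qquad \|\nabla\bar\varphi\|_{L^\infty}\le\tfrac14,\qquad\|\bar\varphi\|_{H^2}\le C\mu.$$

*Inequality (3.3) holds with $\kappa=\frac12$ for all admissible pairs, so the optimal state is unique. It belongs to $W_p$ if $n=2$, and to $W_r$ for all $r<3/2$ if $n=3$.*

**Corollary 4.2.** *Let $\beta>0$, and let $(y_d,f_0)$ range over a bounded subset of $H^s(\Omega)\times W^{-1,p}(\Omega)$. The conclusions of Theorem 4.1 hold in each of the following cases, with thresholds uniform over that subset.*

1. *$\omega=\Omega$, $\nu$ is arbitrary, and $\alpha$ is small enough.*
2. *$n=2$, $\nu$ is arbitrary, $\alpha$ is small enough, and every point of $\Omega$ lies within distance $\alpha^\beta$ of $\omega$. The set $\omega$ may be finite.*
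3. *$\omega$ is any set allowed by the Assumption, $\alpha$ is arbitrary, and $\nu$ is large enough.*
4. *$\nu$, $\omega$, and $f_0$ are fixed, $\|y_d-y^\dagger\|\le\alpha^\beta$, and $\alpha$ is small enough. Here $y^\dagger\in H^s(\Omega)$ is a fixed state for some control $u^\dagger$, and no nonzero $\psi\in D$ with $S_{y^\dagger}\psi=0$ vanishes on $\omega$.*

The proof of the theorem needs some notation and four lemmas. We first decrease $p$; its original value is recovered at the end. Put

$$\sigma=1+\frac n2-\frac np,\qquad\eta=2\sigma+2-n.$$

As $p\downarrow n/2$, we have $\sigma\downarrow n/2-1$ and $\eta\downarrow0$. So we may assume that $p\le\sqrt n$, $\sigma\le s$, and $\eta\le\min\{1,2\gamma\}$. Note that $W^{1,p}\subset H^\sigma\subset L^{2p}$, the last embedding being compact. Since $2p>n$, for every $\lambda>0$,

$$(4.3)\qquad \||y_d|v\|\le\lambda\|v\|_{H^1}+C_\lambda\|v\|\quad\forall v\in H^1(\Omega).$$

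The function $\varsigma(r)=(r-1)(n-r)/r$ increases on $[1,\sqrt n]$. It satisfies $\varsigma(n/2)=n/2-1$ and $\varsigma(p)=\sigma-(p-n/2)$. Define $q$ by

$$(n-1)\Big(\frac12-\frac1q\Big)=\varsigma(p).$$

Then $n/2-1<\varsigma(p)<\sigma$ and $2(n-1)<q<\infty$.

Cover $\bar\Omega$ by finitely many sets $\Psi_k((-1,1)^n)$, where $\Psi_k$ is a smooth diffeomorphism defined near $[-3,3]^n$. We require that $\Psi_k([-3,3]^n)$ either lies in $\Omega\setminus\Gamma_\omega$ or meets exactly one of $\Gamma$ and $\Gamma_\omega$. In the second case, $x_n$ is to be a multiple of the signed distance to that hypersurface. The set $Q_k=(-1,1)^n\cap\Psi_k^{-1}(\Omega)$ is a cube or a half cube.

Take $\chi\in C_c^\infty((-3,3)^n)$ equal to one on $[-2,2]^n$. Below, $\Phi_t$ denotes the flow of any of the finitely many fields $(\Psi_k)_*(\chi\partial_j)$ with $j<n$. These flows preserve $\Omega$. Set

$$\omega_\varepsilon=\{x\in\Omega:\operatorname{dist}(x,\omega)<\varepsilon\}.$$

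If $n=3$ and $\varepsilon$ is small, then $\omega_\varepsilon=\omega\cup\{\operatorname{dist}(\cdot,\Gamma_\omega)<\varepsilon\}$, and the flows preserve this set too.

Write $v^t=v\circ\Phi_t$, $\delta_tv=v^t-v$, and $x=(x',x_n)$. Define

$$\|v\|_X=\|v\|+\max_\Phi\sup_{0<|t|\le1}\frac{\|\delta_tv\|}{|t|^\sigma},\qquad\|v\|_*=\max_k\|v\circ\Psi_k\|_{L^2_{x_n}L^q_{x'}(Q_k)}.$$

We have $\|\delta_tv\|\le C|t|\,\|v\|_{H^1}$, so interpolation gives $\|v\|_X\le C\|v\|_{H^\sigma}$.

**Lemma 4.3.** *With $\theta=1-\varsigma(p)/\sigma>0$, the following inequalities hold whenever their right-hand sides are finite:*

$$(4.4)\qquad \|v\|_*\le C\|v\|^\theta\|v\|_X^{1-\theta},$$

$$(4.5)\qquad \||v|\,g\|\le C\|v\|_*\|g\|_{H^1},$$

$$(4.6)\qquad \|v\|_{L^\infty}\le C(\|v\|+\|\nabla v\|_*),$$

$$(4.7)\qquad \|v\|_{L^{2r}}^{2r}\le C\|v\|_*^2\|v\|_{W^{1,r}}^{2r-2}\qquad(1<r\le p).$$

*Proof.* We work in one chart. Extend $v$ by zero outside $\Omega$, and multiply it by a cutoff that equals one on $(-1,1)^n$ and is supported in $(-\frac32,\frac32)^n$. On that cube the flows are translations for $|t|\le\frac12$. Hence the product $\tilde v$ satisfies

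$$\|\tilde v(\cdot+te_j)-\tilde v\|_{L^2}\le C|t|^\sigma\|v\|_X,\qquad j<n.$$

Its Littlewood–Paley pieces $\tilde v_l$, $l\ge0$, in the variable $x'$ therefore obey $\|\tilde v_l\|_{L^2}\le C\min\{\|v\|,2^{-l\sigma}\|v\|_X\}$. Bernstein's inequality gives $\|\tilde v_l\|_{L^2_{x_n}L^q_{x'}}\le C2^{l\varsigma(p)}\|\tilde v_l\|_{L^2}$. Summation over $l$ proves (4.4).

Traces of $H^1$ functions on the slices $\{x_n=\text{const}\}$ are uniformly bounded in $L^{2q/(q-2)}$, because $q>2(n-1)$. Hölder's inequality on each slice gives (4.5).

Hölder's inequality in $x'$ also gives, for balls of radius $\rho$,

$$(4.8)\qquad \int_{B_\rho\cap Q_k}|v|^2\,dx\le C\rho^{2\varsigma(p)}\|v\|_*^2.$$

On the convex set $Q_k$, the value $v(x)$ differs from the mean of $v$ by at most $C\int_{Q_k}|\nabla v(\zeta)|\,|x-\zeta|^{1-n}d\zeta$. Apply (4.8) to $\nabla v$ on dyadic annuli. The resulting series converges because $\varsigma(p)>n/2-1$, and (4.6) follows.

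Finally, on each slice, $\int|v|^{2r}dx'\le\|v\|_{L^q}^2\|v\|_{L^m}^{2r-2}$ with $m=(2r-2)q/(q-2)$. The inequality $\varsigma(r)\le\varsigma(p)$ says that $m\le r(n-1)/(n-r)$, the trace exponent of $W^{1,r}$. Integration in $x_n$ proves (4.7). ∎

To transport solenoidal fields we use the Piola transform

$$T_t\psi=\det(\nabla\Phi_t)(\nabla\Phi_t)^{-1}\psi^t=\big(I+tB+O(t^2)\big)\psi^t,$$

where $B$ is a smooth matrix field. It maps $H$ into $H$ and $D$ into $D$, and $T_{-t}T_t=I$. By the chain rule, for $|t|\le1$ and $l\le2$,

$$(4.9)\qquad |\nabla^lT_t\psi-(\nabla^l\psi)^t|\le C|t|\sum_{j\le l}|(\nabla^j\psi)^t|.$$

In particular, $\|T_t\psi-\psi\|_{H^1}\le C|t|\,\|\psi\|_{H^2}$.

**Lemma 4.4.** *For $|t|\le1$, $g\in L^2(\Omega)$, and $\psi\in D$,*

$$\|\mathbb P(g^t)-(\mathbb Pg)^t\|\le C|t|\,\|g\|,\qquad\|AT_t\psi-(A\psi)^t\|\le C|t|\,\|\psi\|_{H^2}.$$

*Proof.* Write $g=\mathbb Pg+\nabla\pi$. Up to errors of norm $C|t|\,\|g\|$, the field $(\mathbb Pg)^t$ equals $T_t\mathbb Pg\in H$, and $(\nabla\pi)^t$ equals $\nabla(\pi^t)\in H^\perp$. This gives the first estimate. The second follows from the first with $g=\Delta\psi$ and from (4.9). ∎

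We now replace the constraint in (3.2) by a barrier. For $\varepsilon>0$ and $|\zeta|<\alpha$, let

$$b(\zeta)=\frac{\varepsilon\zeta}{(\alpha^2-\zeta^2)^3},\qquad G(\zeta)=\int_0^\zeta b.$$

Then $b'>0$, $0\le G(\zeta)\le\zeta b(\zeta)$, and

$$(4.10)\qquad \zeta b(\zeta)\ge\alpha'\big(|b(\zeta)|-b(\alpha')\big)\quad\text{for }0<\alpha'<\alpha.$$

For $\tau\in[0,1]$ we look for $(y,\varphi)\in W_p\times D_{2p}$ with $\|\varphi\|_{\omega_\varepsilon}<\alpha$. With the abbreviations

$$z=y-\tau y_d,\qquad w=y_d+z,\qquad u_i=-\chi_{\omega_\varepsilon}b(\varphi_i),\qquad g_\tau=\tau f_0+(1-\tau)\operatorname{div}(y_d\otimes y_d),$$

the equations are

$$(4.11)\qquad \nu(y,A\psi)=\int_\Omega w\otimes w:\nabla\psi\,dx+\langle g_\tau+u,\psi\rangle\quad\forall\psi\in D,$$

$$(4.12)\qquad \nu A\varphi=z+2\mathbb P(E\varphi\,w).$$

Equation (4.11) is equivalent to $N(w)-N(y_d)=\tau\mathcal R+u$. For $\tau=0$, the pair $(0,0)$ is a solution. For $\tau=1$, we have $w=y$, and the equations are the state and adjoint equations.

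In what follows, $\mu\le\min\{1,\alpha\}^\gamma$. The number $\varepsilon$ is so small that $\alpha b(\alpha/2)\le\mu^2$ and, if $n=3$, the flows preserve $\omega_\varepsilon$. Constants $C$ depend only on the quantities listed in Theorem 4.1. In particular, they do not depend on $\alpha,\mu,\varepsilon,\tau$.

**Lemma 4.5.** *There is $\lambda\in(0,\frac14]$, with the same dependence as $C$, such that every solution of (4.11)–(4.12) with $\Theta:=\|\nabla\varphi\|_{L^\infty}+\|z\|_*\le\lambda$ satisfies*

$$(4.13)\qquad \|z\|+\|\varphi\|_{H^2}\le C\mu,\qquad\alpha\|u\|_{L^1}\le C\mu^2,$$

$$(4.14)\qquad \Theta\le C\mu^\theta,$$

$$(4.15)\qquad \|y\|_{W^{1,r}}\le C_r\big(1+\|u\|_{W^{-1,r}}\big)\qquad(1<r\le p).$$

*Moreover, no nonzero $\phi\in D$ with $S_w\phi=0$ vanishes on $\omega$.*

*Proof.* Until $\lambda$ is fixed in Step 2, only the constants written $C_\lambda$ depend on it.

*Step 1. Energy estimate.* By (4.12), $S_{y_d}\varphi=z+2\mathbb P(E\varphi\,z)$. So (4.1) gives $\|\varphi\|_{H^2}\le\frac32K\|z\|+\mu$. Testing (4.11) with $\varphi$ and using (2.2), we get

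$$\|z\|^2+\int_\Omega E\varphi\,z\cdot z\,dx+\sum_i\int_{\omega_\varepsilon}\varphi_ib(\varphi_i)\,dx=\tau\langle\mathcal R,\varphi\rangle\le\mu\|\varphi\|_{H^2}+\mu^2.$$

Together with (4.10) for $\alpha'=\alpha/2$, this proves (4.13). It also gives $\sum_i\int_{\omega_\varepsilon}G(\varphi_i)\,dx\le C$.

*Step 2. Differences along the flows.* Fix a flow and $0<|t|\le1$. Put

$$\psi=T_t\varphi-\varphi,\qquad\xi=T_{-t}\psi-\psi=2\varphi-T_t\varphi-T_{-t}\varphi,$$

and let $a=\|\psi\|_{H^2}$ and $d=\|\delta_tz\|$. Then

$$\|\psi\|_{H^1}\le C|t|,\qquad\|\xi\|_{H^1}\le C|t|a,\qquad\|\xi\|_{H^2}\le Ca,\qquad\|\delta_ty_d\|\le C|t|^\sigma.$$

From (4.3), (4.5), and a change of variables,

$$(4.16)\qquad \big\|(|w|+|w^t|)(|\psi|+|\nabla\psi|)\big\|\le C\lambda a+C_\lambda|t|.$$

Apply $\delta_t$ to (4.12). By Lemma 4.4 and (4.9), up to an error of $L^2$ norm $C|t|$,

$$\nu A\psi=\delta_tz+2\mathbb P\big(E\varphi\,\delta_tw+E\psi\,w^t\big).$$

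Hence

$$(4.17)\qquad \|\nu A\psi-\delta_tz\|\le C\lambda(a+d)+C_\lambda|t|^\sigma.$$

Next, test (4.11) with $\xi$. We use Lemma 4.4, (4.9), (4.16), and the change of variables $\Phi_t$, whose Jacobian is $1+O(t)$. They give

$$|(y,A\xi)-(\delta_tz,A\psi)|\le C|t|^\sigma a$$

and

$$\begin{aligned}\Big|\int_\Omega w\otimes w:\nabla\xi\,dx\Big|&\le\int_\Omega|\delta_t(w\otimes w)|\,|\nabla\psi|\,dx+C|t|\int_\Omega|w^t|^2(|\psi|+|\nabla\psi|)\,dx\\&\le C(d+|t|^\sigma)(\lambda a+C_\lambda|t|).\end{aligned}$$

The force $g_\tau$ is bounded in $W^{-1,p}(\Omega)$. By the Gagliardo–Nirenberg inequality,

$$|\langle g_\tau,\xi\rangle|\le C\|\xi\|_{H^1}^\sigma\|\xi\|_{H^2}^{1-\sigma}\le C|t|^\sigma a.$$

Insert the resulting upper bound for $\nu(\delta_tz,A\psi)$, together with (4.17), into

$$\|\nu A\psi\|^2+d^2=2\nu(\delta_tz,A\psi)+\|\nu A\psi-\delta_tz\|^2.$$

Since $a\le C\|A\psi\|$, Young's inequality gives, for small $\lambda$,

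$$(4.18)\qquad a^2+d^2\le C_\lambda|t|^{2\sigma}+C\max\{\langle u,\xi\rangle,0\}.$$

Suppose now that $S_w\phi=0$ and that $\phi$ vanishes on $\omega$. Applying (4.1) to large multiples of $\phi$, and then (4.5), we find

$$\|\phi\|_{H^2}\le K\|S_{y_d}\phi\|\le2K\|E\phi\,z\|\le C\lambda\|\phi\|_{H^2}.$$

We fix $\lambda$ so small that (4.18) holds and this inequality forces $\phi=0$.

*Step 3. The control term.* We claim that

$$(4.19)\qquad a^2+d^2\le C|t|^{2\sigma}+C\mu^2|t|^{n-2}\min\{1,|t|/\alpha\}.$$

If $n=2$, we use $|\xi|\le C|t|$ and (4.13) to get $\langle u,\xi\rangle\le C\mu^2|t|/\alpha$. Also $a^2+d^2\le C\mu^2$ by (4.13). These bounds and (4.18) give (4.19).

If $n=3$, then $|\varphi_i^{\pm t}|<\alpha$ on $\omega_\varepsilon$, because this set is invariant. On it,

$$\xi=(\varphi-\varphi^t)+(\varphi-\varphi^{-t})-tB(\varphi^t-\varphi^{-t})+O(t^2\alpha).$$

The convexity of $G$ and a change of variables give

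$$\begin{aligned}\langle u,2\varphi-\varphi^t-\varphi^{-t}\rangle&\le\sum_i\int_{\omega_\varepsilon}\big[G(\varphi_i^t)+G(\varphi_i^{-t})-2G(\varphi_i)\big]dx\\&=\sum_i\int_{\omega_\varepsilon}G(\varphi_i)\big[\det\nabla\Phi_{-t}+\det\nabla\Phi_t-2\big]dx\le Ct^2.\end{aligned}$$

Moreover, $|\varphi^t-\varphi^{-t}|\le C\min\{\alpha,|t|\}$ on $\omega_\varepsilon$. With (4.13) and (4.18), this proves (4.19).

*Step 4. Conclusion.* We have $\min\{1,|t|/\alpha\}\le(|t|/\alpha)^\eta$, $\mu^2\alpha^{-\eta}\le1$, and $n-2+\eta=2\sigma$. So (4.19) gives $a+d\le C|t|^\sigma$. By (4.9),

$$\|z\|_X+\|\nabla^2\varphi\|_X\le C.$$

Now (4.4) and (4.13) give $\|z\|_*+\|\nabla^2\varphi\|_*\le C\mu^\theta$, and (4.6) yields (4.14).

Finally, $\|y\|_*\le\|z\|_*+\|y_d\|_*\le C$. From (2.1), (4.11), and (4.7),

$$\|y\|_{W^{1,r}}\le C_r\big(1+\|u\|_{W^{-1,r}}+\|y\|_{W^{1,r}}^{2-2/r}\big).$$

Since $2-2/r<1$, (4.15) follows. ∎

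Choose $\mu_0\le1$ so that the right-hand side of (4.14) is at most $\lambda/2$ for $\mu\le\mu_0$.

**Lemma 4.6.** *Under the hypotheses of Theorem 4.1, system (4.11)–(4.12) with $\tau=1$ has a solution with $\Theta\le\lambda$.*

*Proof.* Let $\mathcal S$ be the set of solutions $(\tau,y,\varphi)$ with $\tau\in[0,1]$ and $\Theta\le\lambda$. It contains $(0,0,0)$. In this proof, $\alpha$ and $\varepsilon$ are fixed.

We first show that $\mathcal S$ stays away from the barrier. Suppose that $|\varphi_i(x_0)|=\alpha-\delta$ with $x_0\in\omega_\varepsilon$ and $\delta\le\alpha/4$. The zero extension of $\varphi$ is $\frac14$-Lipschitz. Hence $|\varphi_i|\ge\alpha/2$ on $B_\alpha(x_0)$, and this ball lies in $\Omega$. The set $B_\alpha(x_0)\cap\omega_\varepsilon$ contains a cone of fixed size with vertex $x_0$. On this cone, $|u_i(x)|\ge c(\delta+|x-x_0|)^{-3}$. The integral of this lower bound diverges as $\delta\to0$, so (4.13) bounds $\delta$ from below.

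Thus $u$ is bounded in $L^\infty$ on $\mathcal S$. By (4.15), (4.12), and (2.1), the pair $(y,\varphi)$ is bounded in $W_p\times D_{2p}$.

After inverting the Stokes operators, the system reads $(y,\varphi)=\mathcal K(\tau,y,\varphi)$. The map $\mathcal K$ is of class $C^1$ from the open subset $\{\|\varphi\|_{\omega_\varepsilon}<\alpha\}$ of $\mathbb R\times L^{2p}(\Omega)\times C^1(\bar\Omega)$ into $W_p\times D_{2p}$. The latter space embeds compactly in $L^{2p}(\Omega)\times C^1(\bar\Omega)$. Therefore $\mathcal S$ is compact, and $I-\partial_{(y,\varphi)}\mathcal K$ is Fredholm of index zero.

Let $(h,\phi)$ lie in its kernel at a point of $\mathcal S$. Then

$$(h,S_w\psi)=-\sum_i\int_{\omega_\varepsilon}b'(\varphi_i)\phi_i\psi_i\,dx\quad\forall\psi\in D,\qquad S_w\phi=h+2\mathbb P(E\varphi\,h).$$

Taking $\psi=\phi$ gives

$$\int_\Omega(I+2E\varphi)h\cdot h\,dx+\sum_i\int_{\omega_\varepsilon}b'(\varphi_i)\phi_i^2\,dx=0.$$

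So $h=0$, $S_w\phi=0$, and $\phi=0$ on $\omega_\varepsilon$. By Lemma 4.5, $\phi=0$.

The implicit function theorem therefore applies at every point of $\mathcal S$. The function $\Theta$ is continuous in $(\tau,y,\varphi)$ and is at most $\lambda/2$ on $\mathcal S$, so the nearby solutions belong to $\mathcal S$. The projection of $\mathcal S$ to $[0,1]$ is thus nonempty, open, and closed. It contains $1$. ∎

*Proof of Theorem 4.1.* Let $(y_\varepsilon,\varphi_\varepsilon,u_\varepsilon)$ be given by Lemma 4.6. By (4.13), $u_\varepsilon$ is bounded in $L^1(\Omega)$, hence in $W^{-1,r}(\Omega)$ for $r<n/(n-1)$. By (4.15), $y_\varepsilon$ is bounded in $W_p$ if $n=2$, and in every $W_r$ with $r<3/2$ if $n=3$. Along a sequence $\varepsilon\to0$, we therefore have:

- $y_\varepsilon\to\bar y$ strongly in $L^2$ and weakly in these spaces;
- $u_\varepsilon\to\bar u$ weakly* in $M(\Omega)$, with $\bar u$ concentrated on $\omega$;
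- $\varphi_\varepsilon\to\bar\varphi$ uniformly, weakly in $D$, and weakly* in $W^{1,\infty}$.

Passing to the limit shows that $(\bar y,\bar u)$ is admissible, that (3.1) and (4.2) hold, and that $\|\bar\varphi\|_\omega\le\alpha$. For fixed $\alpha'\in(0,\alpha)$, we have $b(\alpha')\to0$ as $\varepsilon\to0$. Hence (4.10) gives

$$-\langle\bar u,\bar\varphi\rangle=\lim_{\varepsilon\to0}\sum_i\int_{\omega_\varepsilon}\varphi_{\varepsilon,i}\,b(\varphi_{\varepsilon,i})\,dx\ge\alpha'\|\bar u\|_{M(\omega)}.$$

Letting $\alpha'\to\alpha$ proves (3.2). The implication from (a) to (b) in Theorem 3.1 now gives (3.3) with $\kappa=\frac12$.

It remains to recover the original $p$ when $n=2$. If $\bar y\in W_r$ with $1<r<p$, then $\bar y\otimes\bar y\in L^{r/(2-r)}$. By (2.1), $\bar y\in W_{\min\{p,\,r/(2-r)\}}$. Finitely many such steps reach $p$. ∎

*Proof of Corollary 4.2.* Let $\psi\in D$ with $\|\psi\|_\omega\le\alpha$. By (4.3) and interpolation,

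$$(4.20)\qquad \|\psi\|_{H^2}\le C(\|S_{y_d}\psi\|+\|\psi\|).$$

In cases 1, 2, and 4, it suffices to prove (4.1) with $K$ independent of $\alpha$ and $\mu=C\alpha^{2\gamma}$ for some $\gamma>0$.

*Cases 1 and 2.* Let $\rho=\sup_{x\in\Omega}\operatorname{dist}(x,\omega)\le\alpha^\beta$. Since $H^2(\Omega)\subset C^{1/2}(\bar\Omega)$,

$$\|\psi\|\le C(\alpha+\rho^{1/2}\|\psi\|_{H^2}).$$

For small $\alpha$, (4.20) then gives $\|\psi\|_{H^2}\le C(\|S_{y_d}\psi\|+\alpha)$.

For small $\vartheta>0$, we have $y_d\in H^{2\vartheta}(\Omega)=H_0^{2\vartheta}(\Omega)$ and $H^{2-2\vartheta}(\Omega)\subset W^{1,p'}(\Omega)$, where $p$ has its reduced value. Therefore

$$|\langle\mathcal R,\psi\rangle|\le C\|\psi\|_{H^{2-2\vartheta}}\le C\|\psi\|^\vartheta\|\psi\|_{H^2}^{1-\vartheta}\le C\alpha^\vartheta\|\psi\|_{H^2}^{1-\vartheta}+C\rho^{\vartheta/2}\|\psi\|_{H^2}.$$

With $\ell=\alpha^{\vartheta/(1+\vartheta)}$, Young's inequality gives $\alpha^\vartheta\|\psi\|_{H^2}^{1-\vartheta}\le\ell\|\psi\|_{H^2}+\ell^2$. So (4.1) holds with $\mu=C(\ell+\alpha^{\beta\vartheta/2})$. In both cases $\Gamma_\omega=\emptyset$, so $\mu_0$ does not depend on $\omega$.

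*Case 3.* The substitution $y=\nu\tilde y$, $u=\nu^2\tilde u$ turns (P) into the problem with viscosity one, the same $\alpha$, and data $y_d/\nu$ and $f_0/\nu^2$. The adjoint state and the constant $\kappa$ are unchanged. For large $\nu$, the new operator in (4.1) is close to $A$, and (4.1) holds with $\mu=C/\nu$.

*Case 4.* Inequality (4.20) for $y^\dagger$, the compactness of $D\subset L^2(\Omega)$, and the hypothesis on the kernel give, by contradiction,

$$\|\psi\|_{H^2}\le C(\|S_{y^\dagger}\psi\|+\|\psi\|_\omega).$$

By interpolation, $y_d-y^\dagger$ is small in some $L^r(\Omega)$ with $r>n$ when $\alpha$ is small. So the same estimate holds for $S_{y_d}$. Moreover, $\mathcal R=N(y^\dagger)-N(y_d)-u^\dagger$, and hence

$$|\langle\mathcal R,\psi\rangle|\le C\alpha^\beta\|\psi\|_{H^2}+\alpha\|u^\dagger\|_{M(\omega)}.$$

Thus (4.1) holds with $\mu=C(\alpha^\beta+\alpha^{1/2})$. ∎

*Remark 4.7.* For $n=3$, the optimal controls in Theorem 4.1 have no atoms. Indeed, $\|\bar y\|_*<\infty$ by lower semicontinuity, so $\bar y$ satisfies (4.8) with $2\varsigma(p)>1$. Test the state equation with $\psi((x-x_0)/\rho)$, where $\psi\in C^\infty_{c,\sigma}(B_1)$, and let $\rho\to0$. The terms containing $\bar y$ and $f_0$ tend to zero, which leaves $\bar u(\{x_0\})\cdot\psi(0)=0$.

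*Remark 4.8.* The conclusions of Theorem 4.1 cannot hold for all data. Let $n=2$, $f_0=0$, and $\alpha>\operatorname{diam}\Omega$. Then (4.2) and (3.2) force $\bar u=0$. The state $\bar y\in W_p$ has finite energy by the bootstrap argument above, so it vanishes. Hence $\nu A\bar\varphi=-y_d$, which contradicts (4.2) for large multiples of a nonzero target.

## 5. Stability of the optimal states

For $n=2$, the estimates of [4, section 5] are local. They assume invertibility of the linearized equation and give exponent $1$ for the target and $1/2$ for the force. In the setting of Theorem 4.1, these rates hold without invertibility and for perturbations that need not be small. With invertibility, both exponents equal one.

**Theorem 5.1.** *Fix $\nu$, $\alpha$, and $\omega$. Let $(y_{d,1},f_1)$ and $(y_{d,2},f_2)$ satisfy the hypotheses of Theorem 4.1 with the same $K,\gamma,\mu$, and let $\bar y_1,\bar y_2$ be the optimal states. Then*

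$$(5.1)\qquad \|\bar y_1-\bar y_2\|\le2\|y_{d,1}-y_{d,2}\|+C\sqrt{\mu\|f_1-f_2\|_{W^{-1,p}}}.$$

*If in addition $\|\psi\|_{H^2}\le L\|S_{\bar y_1}\psi\|$ for all $\psi\in D_b$, then*

$$(5.2)\qquad \|\bar y_1-\bar y_2\|\le C\big(\|y_{d,1}-y_{d,2}\|+L\|f_1-f_2\|_{W^{-1,p}}\big).$$

*Proof.* Put $e=\bar y_1-\bar y_2$, $e_d=y_{d,1}-y_{d,2}$, and $\psi=\bar\varphi_1-\bar\varphi_2$. Identity (3.4) holds for every $y\in H$. Write it at each optimal state, with the other one as $y$, and add. This gives

$$\|e\|^2+\int_\Omega(E\bar\varphi_1+E\bar\varphi_2)e\cdot e\,dx=(e,e_d)+\langle f_1-f_2,\psi\rangle+\langle\bar u_1-\bar u_2,\psi\rangle.$$

The last term is nonpositive by (3.2). Using (4.2), we obtain

$$(5.3)\qquad \tfrac12\|e\|^2\le\|e\|\,\|e_d\|+C\|f_1-f_2\|_{W^{-1,p}}\|\psi\|_{H^2}.$$

Since $\|\psi\|_{H^2}\le C\mu$, this proves (5.1).

By (3.1), $S_{\bar y_1}\psi=e-e_d+2\mathbb P(E\bar\varphi_2\,e)$. Under the additional hypothesis, $\|\psi\|_{H^2}\le L(\frac32\|e\|+\|e_d\|)$. Inserting this into (5.3) and applying Young's inequality proves (5.2). ∎
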